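# Leaving Free Channels for Asymptotically Optimal Spectrum Sharing with a Randomly Moving Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a spectrum sharing problem in which the Primary User (PU) occupies a contiguous band that performs a random walk. The Secondary User (SU) has $L$ radios and learns about the band only from its own successes and collisions. The index policy proposed for this problem never leaves a channel that was just found free. We ask what this rule costs. We place the $N$ channels on a ring and let $N$ grow. We assume symmetric log-concave steps of variance $\sigma^2$, a band covering at least two thirds of the ring, and $W\ge L+(\ln N)^2$ free channels.

First, we prove that the minimum loss is that of $4\sigma^2/(W-L-\kappa a+O(1))^2$ collisions per slot. Here $a$ is the upper $1/(W-L)$ quantile of a step, and $\kappa$ is $1$ for $L\le2$ and $2$ otherwise. Second, we determine the minimum loss, to first order, among policies that stay on free channels. It is larger by a factor tending to $(3+2\sqrt2)/4$ for one radio, and by a factor asymptotic to $L(1-L/W)^2$ for $2\le L\le W/2$. Finally, for $L=o(W)$, a factor of at least $(1-o(1))L$ remains when the spectrum has reflecting edges.

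*Index Terms:* Spectrum sharing, correlated channels, random walks, rearrangement inequalities.

## I. Introduction

Opportunistic spectrum access lets a secondary user (SU) transmit on channels that a primary user (PU) leaves vacant. When acknowledgements are its only means of sensing, the SU detects the PU only by interfering with it. A natural rule is to keep every channel that works and to replace only those that fail.

Nam, Tripathi and Love [1] build this rule into their Age of Information policies by giving an infinite index to any channel last seen free. They also introduce a model of correlated channels in which the PU holds a contiguous band whose center follows a discretized Gaussian random walk. They apply the same rule to this model, evaluate it by simulation, and leave theoretical guarantees open.

In this paper, we ask whether an SU facing such a band should stay on a free channel, and how much it loses by doing so. Staying has two drawbacks. With several radios, a collision on one of them warns the others that the band is approaching, and a policy that stays ignores the warning. With one radio, a collision does not reveal which edge of the band has arrived. A radio that alternates between two nearby channels can read this from the parity of the slot in which it collides.

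**Related Work.** For independent, identical, positively correlated two-state channels, staying on free channels is optimal [2]–[4]. Whittle indices for non-identical independent channels are derived in [5]. Correlated channels that become free in a fixed cyclic order are solved in [6]. These results do not cover a diffusing band, for which we know of no earlier performance bound.

Closer to our model, Mansourifard, Javidi and Krishnamachari [7] track a Markov level that is revealed whenever the action exceeds it. They give heuristic policies and computable bounds. Guo and Kostina [8] track a Wiener process by reporting the sign of each threshold crossing. In our problem, neither the state nor the sign is reported. Alternating between two offsets to obtain a sign is an old idea from code tracking loops [9].

Sousi and Winkler [10] prove that standing still is the best way to delay the *first* collision with a lazy random walk on a ring. They use two-point rearrangements, following [11]. Rearrangement of conditional distributions is also used in [12] to optimize paging. We borrow these tools and extend the bound of [10] to sets that the walk may occasionally leave. This lets us account for what a collision reveals as well as when it occurs.

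**Contributions.** Under Assumptions 1 and 2 below, we obtain the following results.

1. We determine the minimum loss over all causal policies, with its second-order term, uniformly in $L$.
2. We give a simple policy that attains both terms. Its guard width is a quantile of the step distribution.
3. We determine, to first order, the minimum loss over policies that stay on free channels. Its ratio to the optimum can grow linearly in the number of free channels. Hence no index of the form used in [1] has a constant-factor guarantee on the loss.

We also show that the ratio is unbounded on a spectrum with reflecting edges.

**Organization.** Section II describes the model. Section III bounds the loss of every policy, and Section IV gives a matching policy. Section V treats policies that stay on free channels. Section VI concludes, and the appendices contain the full proofs.

## II. System Model

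The channels form a ring $\mathbb Z_N$. The PU occupies $B$ consecutive channels. The other $W=N-B$ channels form the *hole*, which in slot $t$ is $\{Y(t)+1,\dots,Y(t)+W\}$. It moves according to
$$Y(t)=Y(t-1)+\xi(t)\pmod N,$$
from an arbitrary initial position. The *position* of channel $u$ is $u-Y(t)$, so a channel is free when its position lies in $[1,W]$. Intervals denote sets of integers.

The walk in [1] is kept within a bounded spectrum. We use a ring to remove boundary effects, and return to a bounded spectrum in Section V-B.

**Assumption 1.** The steps $\xi(t)$ are i.i.d. with a known law $p$ on $\mathbb Z$ that is symmetric and log-concave, with variance $\sigma^2>0$.

This includes rounded Gaussian and two-sided geometric steps.

**Assumption 2.** The band satisfies $B\ge2W$, and the *slack* $S=W-L$ satisfies $S\ge(\ln N)^2$.

**Sensing and Collision Model.** In slot $t$, the SU transmits on a set $A(t)$ of at most $L$ channels. At the end of the slot, it learns which of these transmissions collided. Let $K(t)$ be their number. Policies are causal and may be randomized.

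**Measuring Loss.** As in [1], a success earns $1$ and a collision costs $\gamma\ge0$. The reward in slot $t$ is therefore $L-\ell(t)$, where
$$\ell(t)=L-|A(t)|+(1+\gamma)K(t).$$

> **Problem 1** (*Loss Minimization under a Moving Band*). Find
> $$J^*=\inf_\pi J(\pi),\qquad J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^T\ell(t).$$

The objective of [1] equals $1-J(\pi)/L$. For a policy that never idles, $J(\pi)/(1+\gamma)$ is the collision rate.

**Notation.** Let $F(k)=\mathbb P(\xi\ge k)$ and $\rho=F(1)/F(0)\in(0,1)$. Define the guard width $a$ and the number of guards $\kappa$ by
$$a=\min\{k\ge1:F(k)\le1/S\},\qquad \kappa=\begin{cases}1,&L\le2,\\2,&L\ge3.\end{cases}$$

The constants $C$ and those in $O(\cdot)$ depend only on $p$ and $\gamma$. All statements are for sufficiently large $N$. Terms $o(1)$ vanish as $N\to\infty$, uniformly over the admissible $B$ and $L$.

The tail $F$ of a log-concave law is log-concave, and $F(0)\ge1/2$. Hence, for $j,k\ge0$,
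$$F(j+k)\le2F(j)F(k),\qquad F(k+1)\le\rho F(k).\tag{1}$$
In particular, $a=O(\ln S)$. We call a step *long* if $|\xi|>M=\lfloor S/20\rfloor$. By (1) and Assumption 2, the probability $\eta$ of a long step decays faster than every power of $N$.

## III. Bounding the Loss of Every Policy

We first collect standard facts about exit times.

**Lemma 1.** *Let a walk on $\mathbb Z$ with step law $p$ start at $z\in[1,n]$. Suppose it first leaves $[1,n]$ at time $\tau$, landing at $-\omega$ or $n+1+\omega$ with $\omega\ge0$.*

*(a) Given the side of exit and the path before the last step, $\mathbb P(\omega\ge k)\le2F(k)$ and $\mathbb P(\omega\ge1)\le\rho$.*

*(b) The walk exits above with probability $z/(n+1)+O(1/n)$, and*
$$z(n+1-z)\le\sigma^2\,\mathbb E\tau\le z(n+1-z)+Cn.$$

*(c) The upper bound in (b), with $n=W$, also holds for the time until a channel at position $z$ on the ring becomes occupied.*

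*Proof.* These follow from (1) and optional stopping. See Appendix A. ∎

Between collisions, the SU receives only acknowledgements, so it follows a fixed schedule. The next lemma shows that any schedule that *mostly* confines the walk to small sets must end about as soon as if it confined the walk to a fixed interval.

**Lemma 2.** *Let $r$ be an integer with $S/4\le r\le S$, and let $Y(0)$ be deterministic. Let $Q_0,Q_1,\dots\subseteq\mathbb Z_N$ be deterministic sets of at most $2r+1$ points each. Then every bounded stopping time $\tau$ satisfies*
$$\mathbb E\tau\le\frac{(r+C)^2}{\sigma^2}+Cr\,\mathbb E\,\#\{0\le t<\tau:Y(t)\notin Q_t\}.$$

*Proof.* We rearrange the law of the surviving walk around the origin and use its mean exit time from $[-r,r]$ as a potential. See Appendix B. ∎

A slot spent outside $Q_t$ is worth only $O(r)$, although the exit time has order $r^2$. This difference determines the second-order term below.

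> **Theorem 1.** *Under Assumptions 1 and 2, every policy satisfies*
> $$J(\pi)\ge\frac{4(1+\gamma)\sigma^2}{(S-\kappa a+C)^2}.$$

*Proof.* For any action, all but $S-\kappa a+O(1)$ locations of the hole are costly. From such a location, either a collision is imminent, or an additional unit of loss has probability at least a large multiple of $1/S$. Lemma 2 shows that the time gained from these locations does not repay the additional loss. See Appendix C. ∎

## IV. Spectrum Access Policies

The matching policy keeps an estimate $c$ of $Y(t)$, called the *anchor*. Its two outermost channels act as *sentinels*. They are placed so that the band almost always hits one sentinel before it hits any other channel in use.

> **Algorithm 1: Sentinel Policy**
>
> Set $r=\lfloor(S-\kappa a)/2\rfloor$. The lower sentinel is channel $c+r+1$, and the upper sentinel is channel $c+W-r$.
>
> 1. If $L\ge2$, transmit in every slot on both sentinels and on the $L-2$ channels $c+r+a+2,\dots,c+r+a+L-1$. If $L=1$, use the two sentinels in alternate slots.
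> 2. Wait for a collision. Set $s=+1$ if the lower sentinel collided, and $s=-1$ otherwise. Replace $c$ by $c+sr$.
> 3. If the next slot also contains a collision, replace $c$ by $c-2sr$. In either case, return to step 2.

The algorithm starts after a random search has produced a collision-free slot. The search is repeated at rare, fixed intervals to recover from long steps. Appendix D specifies these restarts.

> **Theorem 2.** *Under Assumptions 1 and 2,*
> $$J^*=\frac{4(1+\gamma)\sigma^2}{(W-L-\kappa a+O(1))^2},$$
> *and the loss of the sentinel policy with restarts has the same form.*

*Proof.* The policy recenters about once every $r^2/\sigma^2$ slots, and each recentering costs $1+O(1/S)$ collisions on average. Theorem 1 gives the matching bound. See Appendix D. ∎

For steps obtained by rounding a Gaussian of standard deviation $\sigma_0$, the guard width is
$$a=\sigma_0\sqrt{2\ln S}+O(1).$$
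For two-sided geometric steps it has order $\ln S$, and for bounded steps it is $O(1)$.

One radio and two radios have the same minimum loss to both orders, since alternation lets one radio serve as both sentinels. Also, for $L=o(W)$, the total loss does not depend on $L$ to first order.

## V. Staying on Free Channels

### A. Persistent Policies

**Definition 1.** A policy is **persistent** if every channel that succeeds in slot $t$ is used again in slot $t+1$.

This class contains every policy that transmits on the $L$ largest indices and reserves an infinite index for channels last seen free. In particular, it contains the correlated index policy of [1], however the finite indices are computed. It also contains the Check Empty + Random baseline of [1]. Let $J^{\rm per}$ be the infimum of the loss over persistent policies.

> **Theorem 3.** *Under Assumptions 1 and 2,*
> $$J^{\rm per}=(1+o(1))(1+\gamma)\sigma^2\times\begin{cases}(3+2\sqrt2)/W^2,&L=1,\\ 4L/W^2,&2\le L\le W/2,\\ 1/(W-L),&L>W/2.\end{cases}$$

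*Proof.* For $L\ge2$, a radio that collides hops about $\max(L,W/2)$ channels toward a radio that succeeded. A quadratic potential gives the matching lower bound. For $L=1$, a run that starts a fraction $x\le1/2$ of the way into the hole lasts about $x(1-x)W^2/\sigma^2$ slots. It costs about $1+x$ collisions, because the SU must guess which edge ended it. The best choice is $x=\sqrt2-1$. See Appendices E and F. ∎

Thus a single persistent radio should aim away from the center of the hole, although the center gives the longest expected run.

Dividing Theorem 3 by Theorem 2 answers our question.

**Corollary 1.** *Under Assumptions 1 and 2, the ratio $J^{\rm per}/J^*$ is $1+o(1)$ times the following value.*

| Number of radios | Ratio |
|---|---|
| $L=1$ | $(3+2\sqrt2)/4\approx1.457$ |
| $2\le L\le W/2$ | $L(1-L/W)^2$ |
| $L>W/2$ | $(W-L)/4$ |

The expression peaks at $L=W/3$, where it equals $4W/27$. This gap concerns the loss, and hence the interference suffered by the PU. The throughput per radio tends to $1$ for the best policy in either class.

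### B. Spectrum with Edges

Now let the channels be $1,\dots,N$, with $Y(t)\in[0,W]$ free channels below the band and $W-Y(t)$ above it. Let $Y(t)$ be the walk with step law $p$, reflected at $-1/2$ and $W+1/2$.

**Proposition 1.** *In this model, suppose that Assumption 1 holds, $B\ge2W$, $W\to\infty$ and $L=o(W)$. Then $J^{\rm per}\ge(1-o(1))\,L\,J^*$.*

*Proof.* Each persistent radio collides at least about once every $W^2/\sigma^2$ slots on average. With one sentinel, the SU can instead move all its radios to the opposite end of the spectrum at the cost of about one collision. See Appendix G. ∎

## VI. Conclusion

We found the minimum loss against a wide band diffusing on a ring, together with the guard width that attains it. We also found the asymptotic cost of staying on free channels. This rule is optimal for independent, identical, positively correlated channels, but against a moving band it can multiply the collision rate by a factor proportional to the width of the hole.

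Our results are asymptotic and make no numerical claim about the 16-channel experiments of [1]. Open directions include narrow bands, several independently moving bands, and noisy acknowledgements.

## Appendix A. Proof of Lemma 1: Exit Times

Suppose that exit on the given side requires a last step of size at least $j$. Then $\omega\ge k$ has conditional probability $F(j+k)/F(j)$, and (1) gives (a).

Let $Z_t$ be the walk. The exit time has a geometric tail, so optional stopping applies to the martingales $Z_t$ and $Z_t(n+1-Z_t)+\sigma^2t$. It gives
$$z=(n+1)\mathbb P(Z_\tau>n)+O(1),\qquad \sigma^2\mathbb E\tau=z(n+1-z)+\mathbb E[\omega(n+1+\omega)].$$
Together with (a), this proves (b).

On the ring, an exit from $[1,W]$ lands in the band unless $\omega\ge B$. This exception has probability at most $2F(B)\le\eta$. Further excursions therefore add $O(\eta W^2)$ to the mean, which proves (c). ∎

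## Appendix B. Proof of Lemma 2: Approximate Confinement

**Rearrangement.** Order the points of $\mathbb Z_N$ as $0,1,-1,2,-2,\dots$, that is, by distance from the point $1/4$ of the circle $\mathbb R/N\mathbb Z$. For $f\ge0$, let $f^*$ list the values of $f$ in nonincreasing order along this sequence. Let $\bar p(k)=p(k)\mathbf 1\{|k|\le M\}$, viewed on the ring. It is a nonincreasing function of ring distance. For $f,h\ge0$, we have
$$\langle f,\bar p*h\rangle\le\langle f^*,\bar p*h^*\rangle.\tag{2}$$

We recall the two-point argument of [10], [11]. For a reflection $\theta(x)=s-x$, let $H$ be the set of points $x$ that precede $\theta x$. These are the points on the same side of the axis as $1/4$. For each $x\in H$, move the larger of $f(x),f(\theta x)$ to $x$ and the smaller to $\theta x$. Do the same for $h$.

For $x,y\in H$, put $\alpha=\bar p(x-y)$ and $\beta=\bar p(x-\theta y)$, so that $\alpha\ge\beta$. The two pairs contribute
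$$\beta\,[f(x)+f(\theta x)][h(y)+h(\theta y)]+(\alpha-\beta)[f(x)h(y)+f(\theta x)h(\theta y)]$$
to the left side of (2). The operation does not decrease this quantity, and it preserves the total of the terms involving fixed points.

Every pair of points is exchanged by some reflection. Each operation that changes $f$ or $h$ decreases $\sum_x(f+h)(x)\operatorname{dist}(x,1/4)$. Finitely many operations thus produce $f^*$ and $h^*$, which proves (2).

**The potential.** Let $g(y)$ be the mean exit time from $[-r,r]$ of the walk on $\mathbb Z$ started at $y$, with $g=0$ outside this interval. It is the limit of the iteration $g\mapsto\mathbf 1_{[-r,r]}(1+p*g)$ started from zero. Convolution preserves symmetric unimodality, so $g$ is even and nonincreasing in $|y|$. Lemma 1(b) gives
$$g(0)\le(r+C)^2/\sigma^2,\qquad g(y)\le Cr\,(r+1-|y|)_+.$$

View $g$ on the ring, where $g^*=g$ and $|y|$ denotes distance from $0$. For $|y|\le r$, we have $(\bar p*g)(y)\le g(y)-1$, since $r+M<N/2$. For $|y|>r$, we have $(\bar p*g)(y)\le Cr\,\mathbb E|\xi|$. Hence
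$$\bar p*g\le g-1+Cr\,\mathbf 1\{|y|>r\}.\tag{3}$$

Define $\Psi(\mu)=\langle g,\mu^*\rangle$. This is the maximum of $\langle f,\mu\rangle$ over all rearrangements $f$ of $g$, so $\Psi$ is monotone and subadditive. By (2), $\Psi(\bar p*\mu)\le\langle\bar p*g,\mu^*\rangle$.

Let $\mu_t(y)=\mathbb P(Y(t)=y,\tau>t)$ and $m_t=\mathbb P(\tau>t)$. Then $\mu_{t+1}$ is at most $\bar p*\mu_t$ plus a measure of mass $\eta m_t$. Since $|Q_t|\le2r+1$, we also have $\mu_t^*(\{|y|>r\})\le\mu_t(Q_t^c)$. Using (3), we obtain
$$\Psi(\mu_{t+1})\le\Psi(\mu_t)-(1-\eta g(0))\,m_t+Cr\,\mu_t(Q_t^c).$$
Sum over $t$. The lemma follows from $\sum_tm_t=\mathbb E\tau$, $\Psi(\mu_0)\le g(0)$ and $\eta g(0)\le1/r$. ∎

## Appendix C. Proof of Theorem 1: Lower Bound

Let $j$ be a constant chosen below. Put $b=\max(a-1-j,0)$ and $q=\mathbb P(b\le\xi\le M)$. Since $F(a-1)>1/S$, (1) gives $F(b)\ge\min(\rho^{-j}/S,1/2)$. For large $N$, it follows that
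$$q\ge\rho^{-j}/(2S).\tag{4}$$

**Cycles.** Divide time into cycles. A cycle ends with its first collision slot if $L\ge2$, and one slot later if $L=1$.

Fix a cycle and number its slots from $1$. Condition on the SU's random seed and on the entire past, including $Y(0)$. Let $\tau$ be the first collision slot. Up to $\tau$, the actions follow a deterministic sequence $A_1,A_2,\dots$. Put $\mu_t(y)=\mathbb P(Y(t)=y,\tau>t)$.

Let $\mathcal E_t$ be the event that $t\le\tau$ and at least one of the following holds:

- $|A_t|<L$;
- slot $t$ contains at least two collisions;
- $L=1$, $t=\tau$, and slot $t+1$ delivers no packet.

Each event $\mathcal E_t$ that occurs accounts for a separate unit of loss in the cycle, beyond the $1+\gamma$ paid for its first collision.

We claim that for every $t\ge1$ there is a deterministic set $Q_{t-1}$ with
$$|Q_{t-1}|\le S-\kappa b+3,\qquad \mu_{t-1}(Q_{t-1}^c)\le\frac{\mathbb P(\tau=t)}{p(0)}+\frac{\mathbb P(\mathcal E_t)}{p(0)\,q}.\tag{5}$$

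If $|A_t|<L$, the empty set works, because $\mathbb P(\mathcal E_t)$ is the total mass of $\mu_{t-1}$.

Otherwise, let $I$ be the set of values of $Y$ for which all channels of $A_t$ are free. A zero step from $I^c$ causes a collision, so $\mu_{t-1}(I^c)\le\mathbb P(\tau=t)/p(0)$. If $I$ is empty, we are done. If not, label the channels $u_1<\dots<u_L$ within one hole. Then $I=[u_L-W,u_1-1]$. It remains to choose $Q_{t-1}\subseteq I$ and bound the mass of $I\setminus Q_{t-1}$.

**Case 1: $L\ge3$.** Take
$$Q_{t-1}=I\cap[u_{L-1}-W+b,\;u_2-b-1].$$
Since $u_{L-1}-u_2\ge L-3$, this set has at most $S-2b+3$ points. From a point $y\in I$ with $y\ge u_2-b$, a step in $[b,M]$ covers both $u_1$ and $u_2$. From a point $y\in I$ with $y<u_{L-1}-W+b$, a step in $[-M,-b]$ covers both $u_{L-1}$ and $u_L$. Thus $q\,\mu_{t-1}(I\setminus Q_{t-1})\le\mathbb P(\mathcal E_t)$.

**Case 2: $L=2$.** Take $Q_{t-1}=I\cap[u_2-W,u_2-b-1]$, which has at most $S-b+2$ points. Every other point of $I$ satisfies $y\ge u_2-b$, so the same bound holds.

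**Case 3: $L=1$.** Write $u=u_1$. Let $U^+$ and $U^-$ be the top and bottom $b$ points of $I$. An outward step of size in $[b,M]$ takes them into, respectively,
$$V^+=[u,u+M-1],\qquad V^-=[u-W-M,u-W-1].$$
Both outcomes give the same feedback, so the SU takes the same action in slot $t+1$.

The two gaps between $V^+$ and $V^-$ contain $W$ and $B-2M\ge W$ points. Any given channel is free for an arc of $W$ values of $Y$, and this arc misses $V^+$ or $V^-$. Requiring the next step to be zero, we get
$$\mathbb P(\mathcal E_t)\ge p(0)\,q\,\min\{\mu_{t-1}(U^+),\mu_{t-1}(U^-)\}.$$
This also holds if the SU idles in slot $t+1$. Take $Q_{t-1}$ to be $I$ with the lighter of $U^\pm$ removed. It has $S-b+1$ points, and (5) is proved.

**Summing over cycles.** Apply Lemma 2 to $\tau\wedge n$ with $r=\lceil(S-\kappa b)/2\rceil+1$. The first term of (5) sums to $O(1)$ and is absorbed in the constant. By (4),
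$$\mathbb E[\tau\wedge n]+1\le\Lambda+C_1\rho^jS^2\sum_{t\le n}\mathbb P(\mathcal E_t),\qquad\Lambda=\frac{(r+C)^2}{\sigma^2},$$
where $C_1$ does not depend on $j$. Since $\Lambda\ge S^2/(16\sigma^2)$, we can fix $j$, depending only on $p$ and $\gamma$, so that $C_1\rho^jS^2\le\Lambda/(1+\gamma)$.

Sum over the cycles that begin within the first $T$ slots, taking $n$ to be the time remaining. These cycles cover all $T$ slots, and each one except possibly the last pays for its first collision by time $T$. Therefore
$$T\le\frac{\Lambda}{1+\gamma}\Big(\mathbb E\sum_{t=1}^{T+1}\ell(t)+1+\gamma\Big).$$
Since $b=a+O(1)$, letting $T\to\infty$ proves the theorem. ∎

## Appendix D. Proof of Theorem 2: Sentinel Policy

We first give two reductions that are also used in later appendices.

**Restarts.** By *short steps* we mean steps drawn from $p$ conditioned on $|\xi|\le M$. This law is symmetric and log-concave, with variance between $\sigma^2/2$ and $\sigma^2$. Its tail $\tilde F$ satisfies $\tilde F(k)\le F(k)$ for $k\ge1$, and hence
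$$\tilde F(j+k)\le2\tilde F(j)F(k),\qquad j,k\ge0.\tag{6}$$
The overshoot tail, the exit probability and the lower bound on the mean in Lemma 1 thus remain valid. Mean exit times from intervals of at most $N$ points are $O(N^2)$.

Consider a rule that starts after a collision-free slot on some rotation of a prescribed pattern that fits in the hole. Suppose that, under short steps, its expected loss in $n$ slots is at most $\lambda n+N^6$ for every $n$. We claim that some policy has
$$J\le\lambda+O(N^{-4}),\tag{7}$$
and that this policy is persistent if the rule is.

The policy alternates between a search and $n=N^{10}$ slots of the rule. In a search, the SU uses only the channels that succeeded in the previous slot, until none remain. It then tries a uniformly random rotation of the pattern, and repeats the procedure if there is a collision.

Each attempt succeeds with probability at least $1/N$. By Lemma 1(c), each wait has mean $O(LN^2)$. A search therefore has expected loss $O(N^5)$. During the next $n$ slots, the true steps can be coupled with short steps except with probability $n\eta$. This adds $O(Ln^2\eta)=O(1)$ to the expected loss. At most $T/n+1$ searches begin by time $T$, which proves (7).

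**Rounds.** Suppose time is divided into rounds. Each round has loss $O(N)$, and its expected remaining length is always $O(N^2)$. Suppose also that, given the past at the start of any round, the *following* round has expected loss at most $\bar c$ and expected length at least $\bar T$.

Let $\nu$ rounds begin within $n$ slots. Whether $k\le\nu$ is known at the start of round $k$. Summing over the rounds that follow these $\nu$ rounds gives $\bar T\,\mathbb E\nu\le n+O(N^2)$. Summing their losses in the same way, and adding the first round, gives
$$\mathbb E[\text{loss in }n\text{ slots}]\le(\bar c/\bar T)\,(n+O(N^2))+O(N).\tag{8}$$

**Behavior of the policy.** Assume short steps and put $Z=Y-c$. The sentinels are $d=W-2r-1$ channels apart, where $L-1+\kappa a\le d\le L+\kappa a$. The lower sentinel is free exactly when $Z\in[-r-d,r]$. The upper sentinel is free exactly when $Z\in[-r,r+d]$.

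Let $e=0$ if $L\ge2$, and $e=d\le a+1$ if $L=1$. A slot is collision-free if $|Z|\le r$, and contains a collision if $|Z|>r+e$.

A round starts after a collision-free slot. It runs to its first collision, at time $\tau$, and ends with the next collision-free slot. We have $r<|Z_\tau|\le r+e+M$, measured from the old anchor.

If the guess $s$ differs from the sign of $Z_\tau$, then $|Z|$ in the next slot lies in $[2r-M,2r+e+2M]$. This exceeds $r+e$ and is below $N/2$, so there is a collision and step 3 corrects the anchor. When the correct anchor is first used, $|Z|\le e+3M<r$. The round therefore ends by time $\tau+2$.

**Length of a round.** Before $\tau$ we have $|Z|\le r+e$. Applying (6) in each slot and summing gives
$$\mathbb P(|Z_\tau|>r+e+k)\le2F(k).\tag{9}$$
The following round starts from an offset $Z'$ with
$$|Z'|\le|Z_\tau|-r+|\xi(\tau+1)|+|\xi(\tau+2)|.$$
Thus $\mathbb EZ'^2=O(a^2)=O(S)$. That round lasts at least until the walk leaves $[-r,r]$. By Lemma 1(b), we may take $\bar T=(r^2-O(S))/\sigma^2$.

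**Loss of a round for $L\ge2$.** Each sentinel is more than $a$ channels from every other channel in use. Slot $\tau$ therefore contains at most $(|Z_\tau|-r-a)_+$ collisions beyond the first. By (9) and (1), their mean number is at most $2\sum_{k\ge a}F(k)=O(1/S)$.

The guess can be wrong only if all $L$ radios collided. It then causes at most $L\le2(L-1)$ further collisions, which is at most twice the number just counted.

**Loss of a round for $L=1$.** Suppose slot $t$ uses the lower sentinel. A wrong guess at time $t$ requires $\tau\ge t$ and $Z_t<-r-d$. On $\{\tau\ge t\}$, the upper sentinel succeeded in slot $t-1$, so $Z_{t-1}\ge-r$. Hence
$$\mathbb P(\tau\ge t,\,Z_t<-r-d)\le2F(d)\,\mathbb P(\tau\ge t,\,Z_t<-r)\le4F(d)\,\mathbb P(\tau\in\{t,t+1\}).$$
The first inequality is (6). For the second, if $Z_t<-r$ and slot $t$ succeeds, any nonpositive next step causes a collision on the upper sentinel.

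Slots that use the upper sentinel are symmetric. Summing over $t$ and using $d\ge a$, a wrong guess has probability at most $8/S$.

In both cases, $\bar c=(1+\gamma)(1+O(1/S))$. By (7) and (8), the policy has loss at most $(1+\gamma)\sigma^2/(r-O(1))^2$. Together with Theorem 1, this proves Theorem 2. ∎

## Appendix E. Proof of Theorem 3: Several Radios

**Lower bound.** Put $m=(W+1)/2$, $w=(L-W/2)_+$ and $h=W/2-w=\min(W/2,S)$. Define the convex function
$$\phi(z)=(|z-m|-w)_+^2,$$
which is at most $h^2$ on $[1,W]$. Its drift $\delta(z)=\mathbb E\phi(z-\xi)-\phi(z)$ is nonnegative.

If $w=0$, then $\delta(z)=\sigma^2$ everywhere. If $w>0$ and $y=|z-m|-w\ge0$, then $\delta(z)\ge\sigma^2-\mathbb E(\xi-y)_+^2$. By (1), the subtracted terms sum to $O(1)$ over all such $z$. At most $2w+1=L-S+1$ positions have $y<0$.

Let $G(t)$ be the set of positions of the channels that succeed in slot $t$. Since $L-|G(t)|\le\ell(t)$, we obtain
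$$\sum_{z\in G(t)}\delta(z)\ge d_0-\sigma^2\ell(t),\qquad d_0=\begin{cases}L\sigma^2,&L\le W/2,\\S\sigma^2-C,&L>W/2.\end{cases}$$

Consider the potential
$$\Phi(t)=\sum_{z\in G(t)}\big(h^2-\phi(z)\big),\qquad 0\le\Phi(t)\le Lh^2.$$
Say that $z\in G(t-1)$ *exits* if the integer $z-\xi(t)$ lies outside $[1,W]$. By persistence, a channel that does not exit succeeds again, and every exit is a collision unless the step is long.

Let $X(t)$ be the number of exits, and let $X'(t)$ be the number of successes other than those of non-exiting channels. By Lemma 1(a), the conditional mean of $\phi(z-\xi(t))-h^2$ at an exit is at most $Ch$. Each success counted by $X'(t)$ adds at most $h^2$ to the potential. Hence
$$\mathbb E[\Phi(t)-\Phi(t-1)]\le-d_0+\sigma^2\mathbb E\ell(t-1)+Ch\,\mathbb EX(t)+h^2\,\mathbb EX'(t).$$

Over any interval, $\sum X'\le\sum X+L$. Also, $\mathbb EX(t)\le\mathbb E\ell(t)/(1+\gamma)+L\eta$. Averaging over time gives
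$$d_0\le\sigma^2J+(h^2+Ch)\Big(\frac J{1+\gamma}+L\eta\Big).$$
Thus $J\ge(1-o(1))(1+\gamma)d_0/h^2$, which is the stated value in both cases.

**Upper bound.** Let $D=\max(L,\lceil(W+1)/2\rceil)$. Start with $L$ channels in a window of $D$ consecutive channels, two of them at distance $\lfloor D/2\rfloor$. A radio that succeeds stays. A radio that collides moves $D$ channels in the direction of the nearest radio that succeeded, if there is one.

Under short steps, we show by induction that after each slot's moves, all radios lie in that slot's hole and their pairwise differences modulo $D$ are unchanged. The differences are measured within the hole. In particular, the radios remain on distinct channels.

The two distinguished radios are at least $\lfloor D/2\rfloor>M$ apart, so one step cannot cover both. Some radio therefore succeeds. Since $W+M<N/2$, every radio that collides moves back across the edge that covered it. Its position measured from that edge becomes $D-\omega\in[1,W]$, where $\omega<M$ is its overshoot. This completes the induction.

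Since $2D\ge W+1$, we have
$$(D-\omega)(W+1-D+\omega)\ge D(W+1-D)-\omega^2.$$
Apply (8) to each radio, with rounds ending at its collisions. By Lemma 1, we may take $\bar c=1+\gamma$ and $\bar T=(D(W+1-D)-C)/\sigma^2$. Summing over the radios and using (7) gives
$$J^{\rm per}\le\frac{(1+\gamma)L\sigma^2}{D(W+1-D)-C}+O(N^{-4}).$$
This matches the lower bound. ∎

## Appendix F. Proof of Theorem 3: One Radio

**Lower bound.** Condition on the SU's random seed. A *run* is a maximal sequence of successes. By persistence, it uses one channel and ends with a collision.

For a run that starts at position $z$, put $x=\min(z,W+1-z)/(W+1)$. By Lemma 1(c), its conditional mean length is at most $(x(1-x)+o(1))W^2/\sigma^2$. Let $R=\lceil\sqrt W\rceil$. Call the run *deep* if $z\in[R+1,W-R]$, and *shallow* otherwise.

We first show that the nearer edge is the more likely one at every exit time. By symmetry, take $z\le m=(W+1)/2$, and write $y'=W+1-y$. Let $\nu_t$ be the law of the walk on $\mathbb Z$ started at $z$ and killed outside $[1,W]$. For every $y\le m$,
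$$(p*\nu_t)(y)-(p*\nu_t)(y')=\sum_{v<m}\big[\nu_t(v)-\nu_t(v')\big]\big[p(y-v)-p(y-v')\big].$$
The second factor is nonnegative by unimodality. By induction on $t$, so is the first.

Let $f_-(t)$ and $f_+(t)$ be the probabilities of exiting below and above at time $t$. Summing the identity over $y\le0$ gives $f_-(t)\ge f_+(t)$ for every $t$. By Lemma 1(b),
$$\sum_t\min\{f_-(t),f_+(t)\}=x+O(1/W).\tag{10}$$

Let $n_0=\lceil1+\gamma\rceil$. Say that a deep run incurs a *penalty* if, after its closing collision, one of the following occurs:

- the SU idles for $n_0$ slots;
- its next transmission collides;
- its next transmission starts a shallow run, which must itself end with a collision.

Each penalty accounts for a further loss of at least $1+\gamma$ before the next deep run begins.

Consider a deep run on channel $u$. With probability $1-o(1)$, the overshoot and the next $n_0$ steps have total absolute size at most $R$. On this event, the exit is a collision. For the next $n_0$ slots, the position of $u$ stays within $R$ of $0$ after an exit below, and within $R$ of $W+1$ after an exit above.

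Given the collision time $t$, the SU's next transmission is determined. Suppose it occurs within $n_0$ slots, on channel $u+k$. To start a deep run, it needs $k\in[1,W]$ after an exit below, and $k\in[-W,-1]$ after an exit above. These sets are disjoint modulo $N$. For each $t$, at least one side therefore incurs a penalty. By (10), a penalty has probability at least $x-o(1)$.

Let $\mathcal L_T$ be the expected loss in $T$ slots. Let $x_i$ range over the deep runs that start by time $T$. All but the last pay for their collision and any penalty by time $T$, so
$$(1-o(1))\,\mathbb E\sum_i(1+x_i)\le\frac{\mathcal L_T}{1+\gamma}+2.$$
We bound the lengths of these runs using the identity
$$(3-2\sqrt2)(1+x)-x(1-x)=\big(x-(\sqrt2-1)\big)^2\ge0.\tag{11}$$

Shallow runs have mean length $o(W^2)$, and their number is at most one more than the number of collisions. Every slot outside a run has loss at least $1$. Adding the three kinds of slots gives
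$$T\le(3-2\sqrt2+o(1))\frac{W^2}{\sigma^2}\Big(\frac{\mathcal L_T}{1+\gamma}+2\Big).$$
Since $1/(3-2\sqrt2)=3+2\sqrt2$, the lower bound follows.

**Upper bound.** Let $x=\sqrt2-1$ and $D=\lceil x(W+1)\rceil$. The SU keeps a direction $s\in\{\pm1\}$. When a run on channel $u$ ends, it tries $u+sD$. If this collides, it moves to $u-sD$ and reverses $s$.

Under short steps, the correct direction leads to a success and the wrong direction leads to a collision, because $M\le W/20$ and $B\ge2W$. Let a round end with the first success after a collision.

The following round starts at distance $D+\epsilon$ from the edge that the SU will guess next. Here $|\epsilon|$ is at most an overshoot plus two steps, so $\mathbb E\epsilon^2=O(1)$. By Lemma 1(b), we may take
$$\bar c=(1+\gamma)(1+x+O(1/W)),\qquad\bar T=\frac{x(1-x)W^2-O(W)}{\sigma^2}.$$
Equality holds in (11) for this $x$. Hence (7) and (8) give the matching bound. ∎

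## Appendix G. Proof of Proposition 1: Reflecting Edges

The reflected walk is the image of a walk on $\mathbb Z$ under folding at $-1/2$ and $W+1/2$. For $1\le m\le W$, the preimage of $\{Y\ge m\}$ consists of translates of $[m,2W+1-m]$.

**Persistent policies.** Every channel is occupied when $Y=0$ or when $Y=W$. By symmetry, the mean length of any run is at most the largest mean time to reach $Y=0$.

Take $m=1$. By Lemma 1(b), the first excursion in a translate has mean length at most $(W^2+CW)/\sigma^2$. By Lemma 1(a), each excursion ends at $Y=0$ with probability at least $1-\rho$. Otherwise, the next one starts within $\omega$ of an endpoint and has mean length at most $CW(1+\omega)$. All later excursions together therefore add $O(W)$ to the mean.

By time $T$, there are at least $LT-\sum_t\ell(t)$ successes and at most $\sum_tK(t)+L$ runs. Hence
$$L\le J+\frac{W^2+CW}{\sigma^2}\cdot\frac J{1+\gamma},$$
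which gives $J^{\rm per}\ge(1-o(1))(1+\gamma)L\sigma^2/W^2$.

**A policy with one sentinel.** Let $m=L+a=o(W)$. Transmit on channels $1,\dots,L-1$ and $m$ until a collision occurs. Then use the mirror image of this pattern until a collision occurs, and continue alternating.

The lower pattern collides exactly when $Y<m$. After a switch, its round starts with $Y>W-m$. By Lemma 1(b), the round has mean length at least
$$\frac{(W-m)^2-m^2}{\sigma^2}=(1-o(1))\frac{W^2}{\sigma^2}.$$

An exit from a translate causes at most $(\omega-a)_+$ collisions beyond the first, which has mean $O(1/S)$. Each exit ends the round with probability at least $1-\rho$. A round therefore contains $1+o(1)$ collisions on average. The upper pattern is symmetric, so (8) gives $J^*\le(1+o(1))(1+\gamma)\sigma^2/W^2$. ∎
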